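# A Simpler Algorithm for Basic Integral Concurrent Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the basic Integral Concurrent Flow problem (basic-ICF), every pair of terminals of an undirected $n$-vertex graph must be connected by a number of paths proportional to its demand. Chalermsook, Chuzhoy, Ene and Li gave a randomized algorithm that comes within a $\operatorname{poly}\log n$ factor of the fractional optimum with constant congestion. Their proof rests on the disjoint-paths algorithms of Rao and Zhou and of Chuzhoy, together with an intricate graph decomposition.

We give a short proof that uses none of these. Beyond maximum flows and Chernoff bounds, it needs only the flow-cut gap, Karger's sampling theorem, and splitting-off. The congestion is 33 for integral capacities, and 66 for arbitrary capacities that are at least 1. The power of the logarithm is considerably larger than in the original proof.

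## 1 Introduction

A fractional multicommodity flow can be computed by linear programming, but turning it into paths that serve *every* commodity is much harder. The basic-ICF problem, introduced by Chalermsook, Chuzhoy, Ene and Li [CCEL12], captures this task. Its input is an undirected $n$-vertex graph $G$ with capacities $c(e)$, and a demand $D(t,t')$ for each pair of terminals. A collection of paths has *value* $\lambda$ if at least $\lfloor\lambda D(t,t')\rfloor$ of them connect each pair $(t,t')$. It has *congestion* $\eta$ if at most $\eta\, c(e)$ of them use each edge $e$. We write $\lambda_{\rm OPT}$ for the largest $\lambda$ such that the demands $\lambda D$ can be routed fractionally within the capacities.

Randomized rounding [RT87] gives congestion $O(\log n/\log\log n)$. If it suffices to route a $1/\operatorname{poly}\log n$ fraction of the total flow, with some pairs possibly receiving nothing, the congestion can be lowered. Rao and Zhou [RZ10] obtained edge-disjoint paths in graphs of edge-connectivity $\Omega(\log^5 n)$. In general graphs, Andrews [And10] reached congestion $\operatorname{poly}\log\log n$, Chuzhoy [Chu12] constant congestion, and Chuzhoy and Li [CL12] congestion 2.

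The main algorithmic theorem for basic-ICF, Theorem 1 of [CCEL12], serves all pairs, with value $\lambda_{\rm OPT}/\operatorname{poly}\log n$ and constant congestion. Its proof, the only one we know of, builds a so-called Q-J decomposition from well-linked decompositions. It crosses small clusters using Chuzhoy's theorem, crosses large ones using expander routing and the Local Lemma, and finishes with the algorithm of Rao and Zhou.

**Our Results and Techniques.** We give a direct proof of this theorem.

**Theorem 1** *There is a randomized polynomial-time algorithm that, for any instance of basic-ICF, w.h.p. finds a solution of value $\lambda_{\rm OPT}/\operatorname{poly}\log n$ in which each edge $e$ lies on at most $33\lceil c(e)\rceil$ paths.*

The congestion is thus constant under the usual convention that capacities are at least 1. Some such convention is unavoidable. If all edges of $K_{2,n-2}$ have capacity $n^{-1/2}$, then about $\sqrt n$ flow units can be sent, yet constant congestion permits no path at all.

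Our approximation factor is $O(\log^{538}n)$. The exponent is far larger than in [CCEL12], and we have not tried to reduce it. We do not address the group version of the problem or the hardness results of that paper.

Theorem 1 follows from a statement about cuts in graphs with unit capacities. Let $\delta_G(S)$ be the number of edges of $G$ leaving a vertex set $S$. Let $\mathcal D$ be a multigraph on $V(G)$, whose edges we call *requests*. A *routing* of $\mathcal D$ consists of one path in $G$ for each request, joining its endpoints. We say that $(G,\mathcal D)$ has *slack* $\alpha$ if $\delta_G(S)\ge\alpha\,\delta_{\mathcal D}(S)$ for all $S$.

**Theorem 2** *Let $G$ have $n$ vertices and $\operatorname{poly}(n)$ unit-capacity edges. For some $\alpha=\operatorname{poly}\log n$, if $(G,\mathcal D)$ has slack $\alpha$, then an efficient randomized algorithm w.h.p. routes $\mathcal D$ with congestion 33.*

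As in [CCEL12], we reduce to the case of a highly connected graph $H$. Two ideas shorten the proof.

The first is to *repair* the collisions of randomized rounding. We split $H$ at random into $O(\log n)$ levels and round a fractional routing in the first level. Whenever a path reuses an edge $uv$, we ask the next level for a $u$-$v$ path to replace it. The expected number of such requests decays geometrically, and so all of $\mathcal D$ is routed on edge-disjoint paths. This replaces the algorithm of Rao and Zhou, and as far as we know it is new.

The second is to obtain the connectivity of $H$ and its cut sizes from *separate* sets of edges. In [CCEL12], clusters have boundary up to a threshold $L$, and the connectivity of $H$ is $L$ divided by the loss incurred in crossing clusters. That loss must therefore be much smaller than $L$, which calls for strong routing theorems. We obtain connectivity by splitting-off, and can then afford any polylogarithmic loss in cut sizes. Our clusters need only be connected. The non-terminal vertices of $H$ are simulated by small crossbars, which we find by augmenting paths.

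Several ingredients come from earlier work.

- Random splitting is from [RZ10].
- Tendrils and the sampling of one edge per group are from [And10, CCEL12].
- Improving a clustering by reducing the number of edges between clusters is from [Chu12, CCEL12], and grouping along a spanning tree is from [CKS04].
- Our crossbars use the sparse-or-dense alternative of Reed and Wood [RW12], made algorithmic in [KT10]. We keep them small by ball growing, in the spirit of [PRS94].
- The recursion over small cuts is that of [CCEL12], with the cut chosen as in Steiner forest packing [Lau05]. Its rerouting step is a form of the argument of [CHR03].

We prove all of these steps in the form needed here.

**Organization.** Section 2 lists the tools we use. Section 3 treats highly connected graphs, Section 4 constructs the graph $H$, and Section 5 proves Theorem 2. Appendix A collects the parameters, and Appendix B derives Theorem 1.

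## 2 Preliminaries

Until Appendix B, graphs have unit capacities and may have parallel edges. Loops are discarded. The *terminals* are the endpoints of the requests. A cut *separates* a vertex set if both of its sides meet that set. The congestion of a collection of walks is the largest number of times an edge is traversed. Shortening walks to paths does not increase it.

All graphs we construct have at most $N=\operatorname{poly}(n)$ vertices and edges. We set $\ell=\lceil K\log N\rceil$ for a sufficiently large constant $K$. "W.h.p." means with probability at least $1-N^{-c}$, where $c$ can be made arbitrarily large by the choice of $K$. We use three classical theorems.

**Flow-Cut Gap.** A *fractional routing* assigns to each request a probability distribution on the simple paths joining its endpoints. Its congestion is the largest expected number of paths on an edge.

**Theorem 3 ([LLR95, AR98])** *If $\delta_{\mathcal D}(S)\le\gamma\,\delta_G(S)$ for all $S$, then we can efficiently find a fractional routing of $\mathcal D$ in $G$ with congestion $O(\gamma\log N)$, and hence at most $\gamma\ell/3$.*

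**Edge Sampling.**

**Theorem 4 ([Kar99])** *Let $G$ be $x\ell$-edge-connected, where $x\ge1$, and let $G'$ keep each edge independently with probability $1/x$. Then w.h.p. $\frac{1}{2x}\delta_G(S)\le\delta_{G'}(S)\le\frac{3}{2x}\delta_G(S)$ for all $S$.*

**Splitting-Off.**

**Theorem 5 ([Lov76, Mad78])** *Let $v$ be a vertex of a graph in which all degrees are even. We can efficiently pair the edges at $v$ so that replacing each pair $uv,vw$ by an edge $uw$ preserves the edge-connectivity between every two other vertices.*

**Concentration.** We also need the following form of the Chernoff bound.

**Observation 1** *Let random variables $Y_1,\dots,Y_k\in[0,\varepsilon]$ be revealed in successive steps of a random process, and let $\bar Y_t$ be the expectation of $Y_t$ given the earlier steps. With probability at least $1-\exp(-\ell)$, we have $\sum_tY_t\le2\sum_t\bar Y_t+\varepsilon\ell$.*

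**Proof:** Since $\exp(z)\le1+2z$ on $[0,1]$, the conditional expectation of $\exp(Y_t/\varepsilon)$ is at most $\exp(2\bar Y_t/\varepsilon)$. So $\exp\left(\sum_t(Y_t-2\bar Y_t)/\varepsilon\right)$ has expectation at most 1, and Markov's inequality applies. □

## 3 Routing in Highly Connected Graphs

Throughout the paper, $\kappa=32\ell^5$.

**Theorem 6** *If $H$ is $\kappa$-edge-connected and $(H,\mathcal D)$ has slack $6\ell^3$, then an efficient randomized algorithm w.h.p. routes $\mathcal D$ on edge-disjoint paths.*

The rest of this section proves the theorem. Set $y=32\ell^3$, $q=1/(8\ell)$ and $\varepsilon=\ell/y$, so that $\varepsilon\ell=q/4$.

**Splitting the graph.** Assign each edge of $H$ independently and uniformly to one of $y\ell$ spanning subgraphs, called *pieces*. Arrange the pieces in $\ell$ *levels* of $y$ pieces each. W.h.p. every piece satisfies the conclusion of Theorem 4 with $x=y\ell$, and we assume this from now on.

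For all pieces $J,J'$ and all $S$, we then have $\delta_{\mathcal D}(S)\le\frac{y}{3\ell^2}\delta_J(S)$ and $\delta_J(S)\le3\delta_{J'}(S)$. Using Theorem 3, fix the following fractional routings:

- for each piece of level 1, a routing of $\mathcal D$ in it with congestion at most $y/(9\ell)\le qy$;
- for each piece $J$ and each piece $J'$ of the next level, a routing in $J'$ of the edges of $J$, viewed as requests, with congestion at most $\ell$.

The requests of level 1 are those of $\mathcal D$. The requests of level $j+1$ will be copies of edges of level $j$. To *serve* a request $r$, choose a uniformly random piece of its level, and sample a path for $r$ from the routing fixed in that piece. Let $p(r,g)$ be the probability that this path contains the edge $g$. For every edge $g$ of level $j+1$ and every piece $J$ of level $j$,

$$\sum_{e\in J}p(e,g)\le\varepsilon,\qquad\text{and hence}\qquad\sum_{e\text{ of level }j}p(e,g)\le\ell.\tag{1}$$

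**The algorithm.** We run the levels $j=1,\dots,\ell$ in order. For an edge $e$ of level $j$, let $\mu(e)=\sum_rp(r,e)$, where $r$ ranges over the requests of level $j$. If some $\mu(e)$ exceeds $q$, we give up before running the level.

Otherwise we serve its requests one by one, independently. Each time a sampled path contains an edge $e$ that an earlier path has used, we *issue* a copy of $e$ as a request of level $j+1$. We also give up if level $\ell$ issues a request. A level that is run has at most $\sum_e\mu(e)\le N$ requests, so the algorithm is efficient.

Suppose we never give up. Working from the last level to the first, replace each repeated use of an edge by the walk built for the request it issued. Only the first use of each edge remains, so $\mathcal D$ is routed with congestion 1.

On level 1 we have $\mu(e)\le q$ by construction. The following two claims therefore complete the proof.

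**Claim 1** *If level $j<\ell$ is run, then w.h.p. $\mu(g)\le q$ for every edge $g$ of level $j+1$.*

**Proof:** Condition on the requests $r_1,r_2,\dots$ of level $j$, and let $P_1,P_2,\dots$ be their sampled paths. Fix $g$. Let $Y_t=\sum_{e\in P_t}p(e,g)$, and let $Y'_t$ be the same sum restricted to the edges used by earlier paths. Then $\mu(g)=\sum_tY'_t$. Each $P_t$ lies in a single piece, so $Y'_t\le Y_t\le\varepsilon$ by (1).

We have $\sum_t\bar Y_t=\sum_e\mu(e)p(e,g)\le q\ell=1/8$. By Observation 1, w.h.p. $\sum_tY_t\le1/4+q/4\le3/8$. Moreover,

$$\sum_t\bar Y'_t=\sum_t\ \sum_{e\text{ used before step }t}p(r_t,e)\,p(e,g)\ \le\sum_{e\text{ ever used}}\mu(e)\,p(e,g)\ \le\ q\sum_tY_t.$$

A second application of Observation 1 gives, w.h.p., $\mu(g)\le2q\cdot\frac38+\frac q4=q$. □

**Claim 2** *For an edge $e$ of level $j$, the expected number of copies of $e$ issued is at most $8^{-j}$. In particular, w.h.p. level $\ell$ issues no request.*

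**Proof:** A level that is not run issues nothing. If level $j$ is run, the number of copies of $e$ is at most the number of pairs of paths containing $e$. Given the requests of the level, this has expectation at most $\mu(e)^2\le q\,\mu(e)$.

For $j=1$ this is at most $1/8$. For $j>1$, induction and (1) give $\mathbf E[\mu(e)]\le\ell\cdot8^{-(j-1)}$, and $q\ell=1/8$. □

## 4 Graph Decomposition and the Graph $H$

In this section $G=(V,E)$ is connected and $\mathcal T\neq\emptyset$ is the set of terminals. We assume that every non-terminal vertex has degree at most 4, and that every cut separating $\mathcal T$ has at least $\kappa$ edges. We write $\delta$ for $\delta_G$, and use the polylogarithmic parameters

$$h=5\kappa,\quad m=5h^{16},\quad L=3\ell hm,\quad\Lambda=L+h^2m(\ell^2+1),\quad Z=9\Lambda L^2.$$

**Theorem 7** *Under these assumptions, an efficient randomized algorithm w.h.p. constructs a graph $H$ with $\mathcal T\subseteq V(H)$ such that:*

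- *C1. $H$ is $\kappa$-edge-connected.*
- *C2. If $(G,\mathcal D)$ has slack $\sigma$, then $(H,\mathcal D)$ has slack $\sigma/(2Z^2\ell^2)$.*
- *C3. A routing of $\mathcal D$ on edge-disjoint paths of $H$ can be efficiently turned into a routing in $G$ with congestion 33.*

### 4.1 Clusterings

A *clustering* is a partition of $V\setminus\mathcal T$ into sets $C$, called *clusters*, such that $G[C]$ is connected and $\delta(C)\le L$. For example, the singletons form a clustering.

An edge is *marked* if it does not lie inside a cluster. Each marked edge places one *token* at each of its non-terminal endpoints. For $X\subseteq V\setminus\mathcal T$, the *volume* $\operatorname{vol}(X)$ is the number of tokens in $X$. Thus $\operatorname{vol}(C)=\delta(C)\le L$ for every cluster $C$.

A *pocket* is a set $X\subseteq V\setminus\mathcal T$ with $\delta(X)\le L$ and $\operatorname{vol}(X)>4\delta(X)$.

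**Lemma 1** *Given a pocket $X$, we can efficiently find a clustering with fewer marked edges.*

**Proof:** For a cluster $C$, let $a_C$ be the number of edges between $C\cap X$ and $C\setminus X$, and let $b_C=\operatorname{vol}(C\cap X)$. Obtain $X'$ from $X$ by removing the vertices of all clusters with $a_C>b_C$.

Each such removal deletes $a_C$ boundary edges and creates at most $b_C$, so $\delta(X')\le\delta(X)$. The volume lost is at most $\sum_Ca_C\le\delta(X)$, so $\operatorname{vol}(X')>3\delta(X')$. Hence more than $\delta(X')$ marked edges have both endpoints in $X'$.

The new clusters are the components of $G[X']$ and of the graphs $G[C\setminus X']$. This is a clustering, because $\delta(X')\le L$, and each set $C\setminus X'$ either equals $C$ or has $\delta(C)-b_C+a_C\le L$ boundary edges. All edges inside $X'$ become unmarked, and at most $\delta(X')$ edges become marked. □

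### 4.2 Crossbars

**Definition 1** *A* crossbar *consists of connected subgraphs $B_1,\dots,B_h$ of $G-\mathcal T$ and $h$ distinct tokens, called* ports*, with the $i$th port at a vertex of $B_i$. Every two of the subgraphs must share a vertex, no edge may lie in more than three of them, and together they may meet at most $\Lambda$ clusters.*

A crossbar can simulate a vertex of degree $h$, since ports $i$ and $j$ are connected within $B_i\cup B_j$.

**Lemma 2** *Let $X\subseteq V\setminus\mathcal T$, where $G[X]$ is connected and $\operatorname{vol}(X)>L$. W.h.p. we can efficiently find either a crossbar in $G[X]$, or a cut $(A,X\setminus A)$ of $G[X]$ with nonempty sides and at most $\min\{\operatorname{vol}(A),\operatorname{vol}(X\setminus A)\}/\ell$ edges.*

**Proof:** We form $h$ groups of tokens, connect every two groups by $m$ paths, and extract a crossbar from these paths.

*Step 1: Grouping.* Call the components of the graphs $G[C\cap X]$ *cells*. A cell has volume at most $L$, so there are at least two cells. Since $G[X]$ is connected, each cell holds a token. By adding adjacent cells one at a time, we obtain a connected union of at most $L$ cells that holds at least $L$ tokens.

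Walk around a spanning tree of this union, traversing each edge twice, and list the tokens in the order in which they are first reached. Divide the first $L$ tokens into consecutive groups $\Gamma_1,\dots,\Gamma_h$ of $3\ell m$ tokens each. Let $W_i$ be the part of the walk from the first token of $\Gamma_i$ to its last. Each edge lies in at most two of the $W_i$.

*Step 2: Linking the groups.* For each $i<j$, we build an integral flow of value $m$ in $G[X]$. The tokens of $\Gamma_i$ are unit sources, and those of $\Gamma_j$ are unit sinks.

Suppose the current value is less than $m$. Let $A_r$ be the set of vertices reachable from an unused source by a residual path with at most $r$ marked edges. If $A_{\ell^2}$ contains an unused sink, we augment along such a path. Otherwise we find the required cut, as follows.

Let $w_r=\min\{\operatorname{vol}(A_r),\operatorname{vol}(X\setminus A_r)\}$. The unused sources and sinks show that $w_r\ge2\ell m$ for $0\le r\le\ell^2$. Some $r<\ell^2$ satisfies

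$$\operatorname{vol}(A_{r+1}\setminus A_r)\le w_r/(4\ell).$$

If not, the ratio $\operatorname{vol}(A_r)/\operatorname{vol}(X\setminus A_r)$ would grow by a factor of at least $1+1/(4\ell)$ in each of $\ell^2$ steps. This is impossible, as the ratio stays between $1/(2N)$ and $2N$.

Consider the edges between $A_r$ and $X\setminus A_r$, and suppose $k$ of them carry no flow out of $A_r$. These $k$ edges are residual in the outward direction, so they are marked and end in $A_{r+1}\setminus A_r$. Hence $k\le w_r/(4\ell)$. At most $k$ flow units enter $A_r$, and the net outflow is less than $m$, so at most $m+k$ edges carry flow out. The cut has at most $m+2k\le w_r/\ell$ edges, and we return it.

If no cut is returned, then each flow decomposes into a set $\mathcal P_{ij}$ of $m$ edge-disjoint paths from distinct tokens of $\Gamma_i$ to tokens of $\Gamma_j$. These paths contain at most $m\ell^2$ marked edges in total, so they meet at most $m(\ell^2+1)$ clusters. All the walks $W_i$ and sets $\mathcal P_{ij}$ together therefore meet at most $\Lambda$ clusters.

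*Step 3: Extracting a crossbar.* Say that two paths *conflict* if they share an edge.

**Case 1:** Between any two distinct sets $\mathcal P_{ij}$ there are fewer than $m^2/h^4$ conflicts. Choose each $P_{ij}\in\mathcal P_{ij}$ independently and uniformly. There are fewer than $h^4/8$ pairs of sets, so the chosen paths are edge-disjoint with probability at least $7/8$. W.h.p. one of $\ell$ attempts succeeds. Take $B_i=W_i\cup\bigcup_{j>i}P_{ij}$, with any token of $\Gamma_i$ as its port.

**Case 2:** Two of the sets, $\mathcal P$ and $\mathcal Q$, have at least $m^2/h^4$ conflicts. Let $\mathcal P'$ consist of the $2h^5$ paths of $\mathcal P$ that have the most conflicts with $\mathcal Q$. They have at least $2hm$ conflicts in total. The paths of $\mathcal Q$ that conflict with fewer than $h$ members of $\mathcal P'$ account for at most $hm$ of these. So at least $hm/(2h^5)>2h^{12}$ paths of $\mathcal Q$ each conflict with $h$ or more members of $\mathcal P'$.

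Call a pair of paths of $\mathcal P'$ *poor* if fewer than $h^2$ paths of $\mathcal Q$ conflict with both. At most $\binom{2h^5}{2}h^2<2h^{12}$ paths of $\mathcal Q$ conflict with both members of some poor pair. Hence some path of $\mathcal Q$ conflicts with $h$ paths $P_1,\dots,P_h\in\mathcal P'$, no two of which form a poor pair.

For $i<j$, greedily choose distinct paths $Q_{ij}\in\mathcal Q$ such that $Q_{ij}$ conflicts with both $P_i$ and $P_j$. Take $B_i=P_i\cup\bigcup_{j>i}Q_{ij}$, with the starting token of $P_i$ as its port. Since each of $\mathcal P$ and $\mathcal Q$ is edge-disjoint, every edge lies in at most two of the $B_i$. □

**Corollary 1** *Let $X\subseteq V\setminus\mathcal T$ with $\operatorname{vol}(X)>8\delta(X)$. W.h.p. we can efficiently find a crossbar in $G[X]$ or a pocket.*

**Proof:** Start with the single part $X$. While some part has volume greater than $L$, split it into its components or, if it is connected, apply Lemma 2 and split it along the resulting cut. We are done if a crossbar appears.

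Otherwise, charge each cut to the tokens on its side of smaller volume. A token is charged at most $1/\ell$ at a time, and at most $\log_2(2N)$ times. So at most $\operatorname{vol}(X)/16$ edges are cut in total. The boundaries of the final parts sum to at most $\delta(X)+\operatorname{vol}(X)/8<\operatorname{vol}(X)/4$. Some final part $X'$ therefore has $4\delta(X')<\operatorname{vol}(X')\le L$, and it is a pocket. □

For a crossbar $\mathcal B$, let $Q_{\mathcal B}$ be the union of the clusters it meets. The graph $G[Q_{\mathcal B}]$ is connected. The *hub* of $\mathcal B$ is a new vertex $v_{\mathcal B}$, joined by one *port edge* to the vertex of each port. We call $\mathcal B$ *anchored* if, after its hub is added to $G$, every cut with $v_{\mathcal B}$ on one side and all of $\mathcal T$ on the other has at least $\kappa$ edges.

**Lemma 3** *W.h.p. we can efficiently find a clustering and a family of anchored crossbars with disjoint sets $Q_{\mathcal B}$, such that $\operatorname{vol}(X)\le8\delta(X)$ for every subset $X$ of $U=V\setminus\left(\mathcal T\cup\bigcup_{\mathcal B}Q_{\mathcal B}\right)$.*

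**Proof:** Start with singleton clusters and no crossbars. One minimum cut computation finds a set $X\subseteq U$ with $\operatorname{vol}(X)>8\delta(X)$, if there is one. Apply Corollary 1 to it. If the result is an anchored crossbar, add it to the family. Its set $Q_{\mathcal B}$ lies in $U$, because $U$ is a union of clusters.

If the result is a crossbar that is not anchored, then a minimum cut gives a set $X'\subseteq V\setminus\mathcal T$ with $\delta(X')<\kappa$ that misses fewer than $\kappa$ ports. Then $\operatorname{vol}(X')>h-\kappa=4\kappa$, so $X'$ is a pocket.

Whenever we obtain a pocket, we apply Lemma 1 and discard all crossbars. This happens at most $N$ times, and at most $N$ crossbars are added in between. Repeating until no set $X$ is found gives the lemma. □

### 4.3 Proof of Theorem 7

Apply Lemma 3. Let $G^+$ be $G$ with all hubs and port edges added, and let $\mathcal T^+$ consist of the terminals and the hubs. The graph $H$ has vertex set $\mathcal T^+$. It is the union of a graph $H_1$, which supplies connectivity, and a graph $F_2$, which supplies cut sizes.

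**Connectivity.** A cut of $G^+$ that separates $\mathcal T^+$ either separates $\mathcal T$, or has a hub on one side and all of $\mathcal T$ on the other. In both cases it has at least $\kappa$ edges.

Double every edge of $G^+$, and use Theorem 5 to eliminate all vertices outside $\mathcal T^+$. The result is a $\kappa$-edge-connected graph $H_1$ on $\mathcal T^+$, whose edges represent walks in $G^+$ with total congestion at most 2. This gives Property C1.

**Regions.** By Lemma 3 and the integral max-flow min-cut theorem, all tokens in $U$ can be connected to $V\setminus U$ by paths with congestion at most 8. We stop each path at its first vertex outside $U$. Every cluster holds a token, since $G$ is connected. For each cluster in $U$, keep the path of one of its tokens, and call it the cluster's *tendril*.

We assign every cluster to one *region*. A region is a connected subgraph of $G^+$ with a *center* in $\mathcal T^+$.

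- Each crossbar $\mathcal B$ has a region with center $v_{\mathcal B}$. We assign to it the clusters of $Q_{\mathcal B}$, and the clusters $C\subseteq U$ whose tendrils end in $Q_{\mathcal B}$. The region consists of $G[Q_{\mathcal B}]$, the port edges, and these graphs $G[C]$ with their tendrils.
- Each remaining cluster $C$ has its own region, consisting of $G[C]$ and its tendril. The center is the terminal at which the tendril ends.

Each edge of $G$ lies in at most 9 regions. At most $8\delta(Q_{\mathcal B})\le8\Lambda L$ tendrils end in $Q_{\mathcal B}$. The clusters assigned to any one region therefore hold at most $(\Lambda+8\Lambda L)L\le Z$ tokens.

Define $\varphi:V\to\mathcal T^+$ by fixing the terminals and mapping each cluster to the center of its region. Let $F_0$ have an edge $\varphi(u)\varphi(v)$ for each marked edge $uv$. Since $\varphi$ is constant on clusters,

$$\delta_{F_0}(S)=\delta_G(\varphi^{-1}(S))\ge\sigma\,\delta_{\mathcal D}(S)\qquad\text{for all }S\subseteq\mathcal T^+.\tag{2}$$

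**Sampling.** Orient the marked edges arbitrarily. For each region independently, consider the edges of $F_0$ whose marked edge has its tail in a cluster assigned to that region. If there are any, keep one of them uniformly at random. Also keep all edges whose marked edge has a terminal as its tail. Call the result $F_1$.

Apply the same procedure to $F_1$, with heads in place of tails, to obtain $F_2$. Let $H$ be the edge-disjoint union of $H_1$ and $F_2$. We claim that w.h.p.

$$\delta_{F_{i-1}}(S)\le Z\ell\,\big(\delta_{F_i}(S)+\delta_{H_1}(S)\big)\qquad\text{for }i=1,2\text{ and all }S\subseteq\mathcal T^+.\tag{3}$$

Condition on $F_{i-1}$, and fix a nontrivial cut $S$ with $\delta_{H_1}(S)=j\ge1$. We may assume $\delta_{F_{i-1}}(S)>Z\ell j$, as otherwise (3) is immediate. Then $\delta_{F_i}(S)$ is a sum of independent indicators with mean at least $\delta_{F_{i-1}}(S)/Z>\ell j$. By the Chernoff bound, it is at least half its mean except with probability $\exp(-\ell j/8)$, and this implies (3).

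Since $H_1$ is connected, a cut is determined by the edges of $H_1$ that cross it. So there are at most $N^j$ cuts with $\delta_{H_1}(S)=j$, and a union bound proves the claim.

Applying (3) twice gives $\delta_{F_0}(S)\le2Z^2\ell^2\,\delta_H(S)$. Together with (2), this is Property C2.

**Returning to $G$.** Represent the edge of $F_2$ that comes from a marked edge $uv$ by a walk in $G^+$. The walk follows a path from $\varphi(u)$ to $u$ within the region of $u$'s cluster, then the edge $uv$, then a path to $\varphi(v)$ within the region of $v$'s cluster. If $u$ or $v$ is a terminal, the corresponding path is trivial. By the sampling, each region hosts at most two of these paths.

Together with the walks for $H_1$, edge-disjoint paths in $H$ thus become walks in $G^+$. They traverse each edge of $G$ at most $2+1+2\cdot9=21$ times, and each port edge at most $2+2=4$ times.

Whenever a walk enters a hub by its $i$th port edge and leaves by its $j$th, replace these two edges by a path in $B_i$ followed by a path in $B_j$. Each $B_i$ hosts at most 4 such paths, and distinct crossbars are disjoint. The final congestion is at most $21+3\cdot4=33$, which is Property C3. □

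## 5 An Algorithm for basic-ICF

We now prove Theorem 2, beginning with the case where no small cut separates the terminals. Let $\alpha_0=12Z^2\ell^5$.

**Lemma 4** *If $(G,\mathcal D)$ has slack $\alpha_0$, and every cut separating the terminals has at least $\kappa$ edges, then w.h.p. we can efficiently route $\mathcal D$ with congestion 33.*

**Proof:** Keep only the component that contains the terminals. Replace each non-terminal vertex of degree $d>4$ by a $d\times d$ grid, attaching its edges to distinct vertices of the top row.

This standard step preserves both hypotheses. Suppose a cut splits a top row into $a$ and $d-a$ vertices, where $a\le d-a$. Then it contains at least $a$ edges of that grid: either it cuts every row, or some row is uncut and it cuts at least $a$ columns. Moving the whole grid to the side of the $d-a$ vertices therefore does not enlarge the cut.

Theorem 7 now gives a $\kappa$-edge-connected graph $H$ such that $(H,\mathcal D)$ has slack $6\ell^3$. Apply Theorem 6 and Property C3, and contract the grids. □

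The next lemma lets us combine the routings found on the two sides of a small cut.

**Lemma 5** *Let $\mathcal S$ be a set of at most $b$ edge-disjoint paths, and let $\mathcal P$ be a set of $2b+1$ edge-disjoint paths starting at a vertex $s$. We can efficiently reroute $\mathcal S$, keeping its endpoints and using only edges of $\mathcal S$ and $\mathcal P$, so that the new paths and some $P^*\in\mathcal P$ are pairwise edge-disjoint.*

**Proof:** On each $Q\in\mathcal S$ we maintain a subpath called its *gap*, initially empty. The edges of $\mathcal S$ outside the gaps are *live*. For $P\in\mathcal P$, let $e(P)$ be the first live edge on $P$, if there is one.

While some $Q$ contains three or more of the edges $e(P)$, reset its gap to the part of $Q$ strictly between the first and the last of them. These two bounding edges remain of the form $e(P)$ until the gap of $Q$ is next reset. So every reset strictly enlarges a gap, and the process ends after polynomially many steps.

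At the end, at most $2b$ paths of $\mathcal P$ contain a live edge. Let $P^*$ be one that contains none. Each nonempty gap is bounded by two edges $e(P)$ and $e(P')$. Bypass it by following $P$ backwards from $e(P)$ to $s$, and then $P'$ forwards to $e(P')$.

Apart from its own live edges, each new walk uses only the prefixes of $P$ and $P'$ that precede $e(P)$ and $e(P')$. These prefixes contain no live edge, and all prefixes used belong to distinct paths of $\mathcal P\setminus\{P^*\}$. The new walks and $P^*$ are therefore edge-disjoint, and we shorten the walks to paths. □

**Proof of Theorem 2:** Set $b=66\kappa$ and $\alpha=2(2b+1)\alpha_0$. We use induction on the number of requests, and assume that there is at least one.

*Choosing a set.* Start with $X=V(G)$. While $G[X]$ has a cut with fewer than $\kappa$ edges that separates its terminals, replace $X$ by the side incident with at most half of the edges leaving $X$. Throughout, $X$ contains a terminal and $\delta_G(X)\le2\kappa$. Since $\alpha>2\kappa$, no request has exactly one endpoint in $X$. So the set $\mathcal D_X$ of requests inside $X$ is nonempty.

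*Routing inside and outside.* If $S\subseteq X$ and $\delta_{\mathcal D_X}(S)\ge1$, then

$$\delta_{G[X]}(S)\ge\alpha\,\delta_{\mathcal D_X}(S)-2\kappa\ge(2b+1)\,\alpha_0\,\delta_{\mathcal D_X}(S).$$

Lemma 4 therefore routes $2b+1$ copies of every request of $\mathcal D_X$ in $G[X]$ with congestion 33. Call these the *inner* paths. By induction, the requests outside $X$ can be routed in $G$ with congestion 33. Call these the *outer* paths.

*Combining the routings.* Replace every edge by 33 parallel copies, so that the inner paths become edge-disjoint, and so do the outer paths. Outer paths have their endpoints outside $X$. Hence the set $\mathcal S$ of outer paths that meet $X$ has size at most $33\cdot2\kappa=b$.

For each request of $\mathcal D_X$ in turn, apply Lemma 5 to the current set $\mathcal S$ and the $2b+1$ inner paths of that request, and route the request on $P^*$. The only edges that $\mathcal S$ gains belong to the inner paths of the current request. So $\mathcal S$ stays edge-disjoint from the paths chosen earlier, and from the outer paths that avoid $X$. In the end all requests are routed on edge-disjoint paths, which gives congestion 33 in $G$.

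Lemma 4 is invoked at most once per request, and there are at most $|E(G)|$ requests. The algorithm is therefore efficient and succeeds w.h.p. □

## A List of Parameters

| Parameter | Value | Role |
|---|---|---|
| $\ell$ | $\lceil K\log N\rceil=O(\log n)$ | Basic logarithmic unit |
| $\kappa$ | $32\ell^5$ | Connectivity required in Theorem 6 |
| $h$ | $5\kappa$ | Ports of a crossbar |
| $m$ | $5h^{16}=O(\ell^{80})$ | Paths between two groups of tokens |
| $L$ | $3\ell hm=O(\ell^{86})$ | Bound on the boundary of a cluster |
| $\Lambda$ | $L+h^2m(\ell^2+1)=O(\ell^{92})$ | Bound on the clusters met by a crossbar |
| $Z$ | $9\Lambda L^2=O(\ell^{264})$ | Bound on the tokens assigned to a region |
| $\alpha_0$ | $12Z^2\ell^5=O(\ell^{533})$ | Slack in Lemma 4 |
| $\alpha$ | $2(132\kappa+1)\alpha_0=O(\ell^{538})$ | Slack in Theorem 2 |

## B Arbitrary Edge Capacities and Demands

We derive Theorem 1 from Theorem 2. Demands may be exponentially large, so paths are output with multiplicities.

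Merge parallel edges, adding their capacities. This is harmless, since $\lceil c+c'\rceil\le\lceil c\rceil+\lceil c'\rceil$. Compute an optimal fractional solution $f$ by linear programming, and decompose the flow of each pair into at most $n^2$ paths. For every flow-path $P$, output $\lfloor f(P)\rfloor$ copies of $P$. Suppose this gives $a(t,t')$ paths to the pair $(t,t')$ and puts $a(e)$ paths on the edge $e$.

The remaining flow has total value at most $n^4$. Suppose it sends $r(t,t')$ units between $t$ and $t'$, and $r(e)$ units through $e$. Let $G'$ contain $\lceil r(e)\rceil$ unit-capacity copies of each edge $e$. Let $\mathcal D$ contain $\lfloor r(t,t')/\alpha\rfloor$ requests for each pair $(t,t')$.

Then $G'$ has at most $n^6$ edges, and the remaining flow certifies that $(G',\mathcal D)$ has slack $\alpha$. Route $\mathcal D$ by Theorem 2, and output these paths as well. The pair $(t,t')$ receives

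$$a(t,t')+\left\lfloor\frac{r(t,t')}{\alpha}\right\rfloor\ \ge\ \left\lfloor\frac{a(t,t')+r(t,t')}{\alpha}\right\rfloor=\left\lfloor\frac{\lambda_{\rm OPT}}{\alpha}\,D(t,t')\right\rfloor$$

paths. Since $a(e)$ is an integer and $a(e)+r(e)\le c(e)$, the edge $e$ lies on at most $a(e)+33\lceil r(e)\rceil\le33\lceil c(e)\rceil$ paths. This proves Theorem 1. □
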